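# A Sufficient Descent Method with Small Trial Steps Almost Never Converges to a Strict Saddle Point

Claude

*Autonomous unpublished manuscript*

Qian and Cui proved that their sufficient descent method satisfies $\liminf\|g_k\|=0$ if the level set is bounded and the gradient is $L$-Lipschitz near it. We obtain $\sum\|g_k\|^2<\infty$ under the same hypotheses and then pass to second-order conditions. Suppose also that the objective is $C^2$, and that the trial step $\beta$ and the line search constant $\delta$ satisfy $\beta L\le1/10$ and $\beta\delta\le3/4$. Then the initial points whose cluster points are all saddles of one index $m\ge1$ form a set of Hausdorff dimension at most $n-m$. The iterates need not converge and the saddles need not be isolated. Hence almost every initial point yields a second-order stationary cluster point if $n\le3$ or the objective is analytic. Examples show that this conclusion can fail for smooth objectives in every dimension $n\ge4$, and in the plane when $\beta L\ge2$.

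## 1. Introduction

We study the problem
$$\min_{x\in R^n}f(x),\tag{1}$$
with $f\in C^1(R^n)$, and line search iterations
$$x_{k+1}=x_k+\alpha_kd_k.\tag{2}$$
We write $g=\nabla f$, $f_k=f(x_k)$, $g_k=g(x_k)$, and $y_k=g_{k+1}-g_k$. Where $f$ is $C^2$, the *index* and the *nullity* of a stationary point are the numbers of negative and of zero eigenvalues of its Hessian. The point is a *strict saddle* if its index is positive, and *second-order stationary* otherwise.

In [1], Qian and Cui, building on the three-term PRP method of Zhang et al. [2], introduced the direction
$$d_0=-g_0,\qquad d_k=-g_k+\beta_kg_{k-1}-\theta_ky_{k-1}\quad(k\ge1),\tag{3}$$
where
$$\beta_k=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2},\qquad\theta_k=\frac{\|g_k\|^2}{\|g_{k-1}\|^2}.\tag{4}$$
For a bounded level set, a Lipschitz gradient, and an Armijo-type search, their main theorem gives
$$\liminf_{k\to\infty}\|g_k\|=0.\tag{5}$$
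This does not distinguish minimizers from saddles. Our aim is to determine when it can be replaced by
$$\liminf_{k\to\infty}\max\{\|g_k\|,\,-\lambda_{\min}(\nabla^2f(x_k))\}=0.\tag{6}$$

In [3], Lee et al. showed that steepest descent with a small constant step almost never converges to a strict saddle. Nonisolated saddles and other first-order methods were treated in [4, 5], and the heavy-ball method in [6]. More recently, Muşat and Boumal covered steepest descent with a modified Armijo search, for almost every initial step size and without a Lipschitz constant [7], and nonautonomous iterations [8].

These results exclude convergence to a single saddle, so they do not give (6) for nonconvergent iterates. They also need an iteration map that is differentiable at the saddle, or at least a small Lipschitz perturbation of a linear map. For quadratic $f$, the map defined by (3) is nonlinear and homogeneous of degree one, so its nonlinear part does not become small near the saddle. Moreover, its initial states form a null subset of the $2n$-dimensional state space.

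We first strengthen (5) to $\sum\|g_k\|^2<\infty$ under the hypotheses of [1]. Our main result, Theorem 10, assumes in addition that $f$ is $C^2$ and that the trial step is small, in which case the first trial is always accepted. It shows that, for almost every initial point, (6) holds unless the iterates fail to converge and have a cluster point whose index and nullity are both at least two. The theorem extends to steepest descent and, with smaller steps, to two PRP methods. To our knowledge, saddle avoidance was not known for (3) or for these PRP methods. The statement for nonconvergent iterates, with its sharp dimension threshold, appears to be new even for steepest descent.

Several ingredients are classical. Invariant cones defined by quadratic forms come from hyperbolic dynamics [9]. Lemma 9 adapts a principle of Hale and Raugel [10], using the Łojasiewicz argument of [11]. Example 13 combines a spiral valley, as in [11, 12], with delayed loss of stability [13].

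Section 2 recalls the algorithm and proves an angle bound. Section 3 contains the convergence analysis, Section 4 gives the two counterexamples, and Section 5 concludes.

## 2. The Algorithm

**Algorithm 1** (see [1]).

*Step 1.* Fix $\delta,\rho\in(0,1)$, $\beta>0$, and $x_0\in R^n$. Put $k=0$.

*Step 2.* Stop if $g_k=0$. Otherwise form $d_k$ from (3) and (4).

*Step 3.* Take for $\alpha_k$ the largest of $\beta,\beta\rho,\beta\rho^2,\ldots$ with
$$f(x_k+\alpha_kd_k)\le f_k-\delta\alpha_k^2\|d_k\|^2.\tag{7}$$

*Step 4.* Update by (2), increase $k$ by one, and return to Step 2.

Sections 2 and 3 also cover the standard Armijo search, in which $\beta=1$, $\delta\in(0,1/2)$, and (7) is replaced by
$$f(x_k+\alpha_kd_k)\le f_k+\delta\alpha_kg_k^Td_k.\tag{8}$$
We call $\{x_k\}$ a *run*. A run that stops is continued as a constant sequence with $d_k=0$.

**Theorem 2.** *For any step sizes, the direction (3) satisfies*
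$$-g_k^Td_k\ge\|g_k\|^2,\qquad-g_k^Td_k\ge\tfrac23\|g_k\|\|d_k\|.\tag{9}$$

*Proof.* The first inequality is from [1], and the following computation gives both. Let $k\ge1$, $g_k\ne0$, and $\nu=g_k/\|g_k\|$. Write $g_{k-1}=\|g_{k-1}\|(c\nu+p)$ with $p\perp\nu$. Put $s=\|p\|$, so that $c^2+s^2=1$, and $w=\|g_k\|/\|g_{k-1}\|-c$. Substitution gives
$$d_k=\|g_k\|\left[-(1+w^2)\nu+(2w+c)p\right].$$

The number $(2w+c)s$ is the value at $(1,w)$ of the quadratic form with matrix $\begin{pmatrix}cs&s\\s&0\end{pmatrix}$. Each eigenvalue $\mu$ of this matrix satisfies
$$\mu^2=cs\mu+s^2\le\tfrac12+\tfrac12\sqrt{1+\mu^2},$$
so $\mu^2\le5/4$. Thus $\|d_k\|\le\frac32(1+w^2)\|g_k\|$, while $-g_k^Td_k=(1+w^2)\|g_k\|^2$. □

## 3. Convergence Analysis

Since the initial point will vary, we state the hypotheses of [1] for a fixed level $\bar f$.

**Assumption 3.**

(i) The set $S=\{x:f(x)\le\bar f\}$ is bounded and contains $x_0$.

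(ii) On an open set $N\supset S$, one has $\|g(x)-g(x')\|\le L\|x-x'\|$.

Once (9) is known, the usual line search argument improves (5).

**Theorem 4.** *Under Assumption 3, every run satisfies $\sum_k\|g_k\|^2<\infty$.*

*Proof.* Choose $\eta_0>0$ so that the closed $\eta_0$-neighborhood of $S$ lies in $N$. Let $g_k\neq0$ and $s_k=\alpha_kd_k$. If $\alpha_k=\beta$, then $\|s_k\|\ge\beta\|g_k\|$.

Otherwise $s=s_k/\rho$ was rejected. If $\|s\|>\eta_0$, then $\|s_k\|\ge\rho\eta_0\|g_k\|/\max_S\|g\|$. If $\|s\|\le\eta_0$, then $f(x_k+s)-f_k\le g_k^Ts+\frac L2\|s\|^2$. By (9), rejection in (7) or (8) implies, respectively,
$$(\delta+L/2)\|s\|>\tfrac23\|g_k\|\quad\text{or}\quad(L/2)\|s\|>\tfrac23(1-\delta)\|g_k\|.$$

In all cases $\|s_k\|\ge c\|g_k\|$ with $c>0$ independent of $k$. Either search then gives $f_k-f_{k+1}\ge c'\|g_k\|^2$ with $c'>0$, and we sum over $k$. □

The second-order analysis needs one more hypothesis.

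**Assumption 5.** The function $f$ is $C^2$ on $N$, and
$$\beta L\le1/10,\qquad\beta\delta\le3/4.\tag{10}$$

Assumptions 3 and 5 hold for the rest of this section. Put $r_k=d_k+g_k$, so that $r_0=0$.

**Lemma 6.** *For all $k$, one has $x_{k+1}=x_k+\beta d_k\in S$ and*
$$\|r_k\|\le\tfrac16\|g_k\|,\qquad\|y_k\|\le0.12\|g_k\|,\qquad f_k-f_{k+1}\ge\tfrac34\beta\|d_k\|^2.\tag{11}$$

*Proof.* The case $g_0=0$ is trivial. Suppose inductively that $x_k\in S$, $g_k\ne0$, and $\|r_k\|\le\|g_k\|/6$. Then $\frac56\|g_k\|\le\|d_k\|\le\frac76\|g_k\|$ and
$$-g_k^Td_k=\|d_k\|^2-r_k^Td_k\ge\tfrac45\|d_k\|^2.$$
If $0\le\alpha\le\beta$ and $[x_k,x_k+\alpha d_k]\subset N$, then
$$f(x_k+\alpha d_k)-f_k\le\alpha g_k^Td_k+\tfrac{\alpha}{20}\|d_k\|^2\le\tfrac{15}{16}\alpha g_k^Td_k\le-\tfrac34\alpha\|d_k\|^2.$$
Since $S$ is closed and $N$ is open, the segment cannot leave $S$ for $\alpha\le\beta$. Hence the first trial is accepted. Also $\|y_k\|\le\|d_k\|/10\le0.12\|g_k\|$, so $g_{k+1}\ne0$.

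For $h\ne0$, write $P_h=hh^T/\|h\|^2$ and $h^*=h/\|h\|^2$. Expanding (3) gives $r_{k+1}=R(g_k,y_k)$, where
$$R(h,y)=(P_h-I)y+(\|y\|^2I-2yy^T)h^*-\frac{\|y\|^2}{\|h\|^2}\,y.\tag{12}$$
The middle matrix has norm $\|y\|^2$. With $e=0.12$, we get
$$\|r_{k+1}\|\le\frac{e+e^2+e^3}{1-e}\|g_{k+1}\|\le\tfrac16\|g_{k+1}\|.\qquad\square$$

Replacing $f$ by $\beta f$ multiplies the direction (3) by $\beta$. In studying the recursion of Lemma 6, we may therefore take $\beta=1$ and $L=1/10$, and we do so in the proofs below. For two runs starting in $S$, put
$$z_k=x_k-x_k',\qquad\gamma_k=g_k-g_k',\qquad p_k=\|r_k-r_k'\|.$$

**Lemma 7.** *For $k\ge1$,*
$$p_k\le1.3\|\gamma_k-\gamma_{k-1}\|+0.14\|\gamma_{k-1}\|+0.005\|z_k-z_{k-1}\|.\tag{13}$$
*Consequently, for $k\ge0$,*
$$p_k\le\tfrac12\|z_k\|,\qquad\|z_{k+1}-z_k\|\le0.6\|z_k\|.\tag{14}$$
*In particular, $0.4\|z_k\|\le\|z_{k+1}\|\le1.6\|z_k\|$, and each map $x_0\mapsto x_k$ is bi-Lipschitz on $S$.*

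The last term of (13) is included only for use in Corollary 11.

*Proof.* Put $R(0,0)=0$ and $e=0.12$. Let $\|y\|\le e\|h\|$ and $\|y'\|\le e\|h'\|$. We may assume that $\|h\|\ge\|h'\|$ and $h\ne0$.

First change $y$ to $y'$ with $h$ fixed. The derivative in $y$ of the middle term of (12) is
$$2\left[h^*y^T-y(h^*)^T-(y^Th^*)I\right].$$
Separating its skew and scalar parts shows that its norm is at most $2\|y\|/\|h\|$. The other two terms have derivatives of norm at most $1$ and $3e^2$. Hence
$$\|R(h,y)-R(h,y')\|\le(1+2e+3e^2)\|y-y'\|\le1.3\|y-y'\|.$$

If $h'=0$, then $y'=0$ and nothing more is needed. Otherwise we use
$$\|P_h-P_{h'}\|\le\frac{\|h-h'\|}{\|h\|},\qquad\|h^*-(h')^*\|=\frac{\|h-h'\|}{\|h\|\|h'\|},$$
and $\left|\|h\|^{-2}-\|h'\|^{-2}\right|\le2\|h-h'\|/\|h'\|^3$. They give
$$\|R(h,y')-R(h',y')\|\le(e+e^2+2e^3)\|h-h'\|\le0.14\|h-h'\|.$$
This proves (13).

Since $p_0=0$, (14) holds for $k=0$. If it holds for $k-1$, then $\|z_{k-1}\|\le2.5\|z_k\|$, and (13) gives
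$$p_k\le0.13\|z_k\|+0.147\|z_{k-1}\|\le\tfrac12\|z_k\|.$$
Finally, $\|z_{k+1}-z_k\|\le\|\gamma_k\|+p_k\le0.6\|z_k\|$. □

Write $H_k=\nabla^2f(x_k)$, so that $\|H_k\|\le1/10$. Fix $m\in\{1,\ldots,n\}$ and $\lambda\in(0,1/10]$, and put $\omega=10^{-6}\lambda^2$. Choose $\eta=\eta(\lambda)>0$ so that $x\in S$ and $\|x'-x\|\le\eta$ imply $x'\in N$ and $\|\nabla^2f(x')-\nabla^2f(x)\|\le\omega$.

For an integer $K\ge0$, let $E(m,\lambda,K)$ consist of those $x_0\in S$ such that, for every $k\ge K$,

- $\|g_k\|\le\lambda\eta/200$;
- $H_k$ has $m$ eigenvalues at most $-\lambda$, and its other eigenvalues are at least $-\omega$.

Fix an integer $M$ with $2^{-(M-K)}\le\omega$.

**Lemma 8.** *If $x_0,x_0'\in E(m,\lambda,K)$ and $\|z_0\|\le2^{-M}\eta$, then*
$$z_M^TH_Mz_M\ge-\frac{\lambda}{800}\|z_M\|^2.\tag{15}$$

*Proof.* Assume $z_0\ne0$. By Lemma 7, all $z_k$ are nonzero and $\|z_k\|\le\eta$ for $k\le M$. For $k\ge K$ we have $\|x_{k+1}-x_k\|\le\eta$. Therefore, as long as $\|z_k\|\le\eta$,
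$$\|H_{k+1}-H_k\|\le\omega,\qquad\|\gamma_k-H_kz_k\|\le\omega\|z_k\|.\tag{16}$$

*Step 1: eliminating the previous iterate.* Put $c_k=\|\gamma_k\|$ and $q_k=\|\gamma_{k+1}-\gamma_k\|$. Let $k\ge K$ and $\|z_k\|,\|z_{k+1}\|\le\eta$. From (16) and $\|z_{k+1}-z_k\|\le c_k+p_k$,
$$q_k\le0.1(c_k+p_k)+5\omega\|z_k\|.$$
By (13) and $c_{k+1}\ge c_k-q_k$,
$$\begin{aligned}p_{k+1}-\tfrac12c_{k+1}&\le1.8q_k-0.36c_k+0.005(c_k+p_k)\\&\le0.185\left(p_k-\tfrac12c_k\right)+9\omega\|z_k\|.\end{aligned}$$
Thus $\sigma_k=\max\{p_k-c_k/2,0\}/\|z_k\|$ satisfies $\sigma_K\le1/2$ and $\sigma_{k+1}\le\sigma_k/2+23\omega$.

It follows that $\sigma_k\le47\omega$ whenever $k\ge M$ and $\|z_j\|\le\eta$ for all $j\le k$. For such $k$, with $v_k=H_kz_k$, we obtain
$$z_{k+1}-z_k=-v_k+\xi_k,\qquad\|\xi_k\|\le\tfrac12\|v_k\|+49\omega\|z_k\|.\tag{17}$$

*Step 2: an invariant cone.* Define
$$Q_k=-z_k^TH_kz_k-\frac\lambda{800}\|z_k\|^2.$$
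Suppose that $k\ge M$, $Q_k>0$, and $\|z_j\|\le\eta$ for $j\le k$. Every eigenvalue $\mu$ of $H_k$ satisfies $-\mu\le\mu^2/\lambda+\omega$. Hence $Q_k\le\|v_k\|^2/\lambda-\lambda\|z_k\|^2/1600$, and so
$$\|v_k\|^2\ge\lambda Q_k,\qquad\|z_k\|\le40\|v_k\|/\lambda.\tag{18}$$
By (16) and (18),
$$\lambda\|z_k\|/50\le\|\gamma_k\|\le\|g_k\|+\|g_k'\|\le\lambda\eta/100.$$
Thus $\|z_k\|\le\eta/2$ and $\|z_{k+1}\|\le\eta$. The two runs therefore stay close, even if neither converges.

By (17) and (18), $\|\xi_k\|\le0.6\|v_k\|$. With $w=z_{k+1}-z_k$, we have $\|w\|\le1.6\|v_k\|$, and
$$\begin{aligned}Q_{k+1}-Q_k={}&-2v_k^Tw-w^TH_kw-\tfrac\lambda{800}w^T(z_{k+1}+z_k)\\&-z_{k+1}^T(H_{k+1}-H_k)z_{k+1}\\\ge{}&(0.8-0.256-0.208-0.005)\|v_k\|^2\ge0.3\lambda Q_k.\end{aligned}$$

If $Q_M>0$, induction now shows that $Q_k\to\infty$ while $\|z_k\|\le\eta$. This contradicts $Q_k\le\|z_k\|^2/10$. Hence $Q_M\le0$, which is (15). □

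Let $\Omega$ be the set of cluster points of a run. By (11), $g_k\to0$ and $x_{k+1}-x_k\to0$. Thus $\Omega$ is nonempty, compact, and connected. On it, $g=0$ and $f=f_\infty:=\lim f_k$.

**Lemma 9.** *If a run does not converge, every point of $\Omega$ has nullity at least two.*

*Proof.* Suppose that $\bar x\in\Omega$ has nullity at most one. Choose orthonormal coordinates $(s,u)\in R\times R^{n-1}$ with $\nabla^2_{uu}f(\bar x)$ nonsingular. By the implicit function theorem, near $\bar x$ the equation $\nabla_uf=0$ defines a curve $u=\varphi(s)$, and $\|\nabla_uf(s,u)\|\ge c\|u-\varphi(s)\|$ for some $c>0$.

Since $\Omega$ is compact, connected, and not a point, every neighborhood of $\bar x$ contains a connected subset of $\Omega$ with more than one point. Hence $\Omega$ contains an arc of the curve. In a small ball $B$ about an interior point $\hat x$ of this arc,
$$f(s,u)-f_\infty\le\tfrac L2\|u-\varphi(s)\|^2\le C\|g(s,u)\|^2.$$
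The run does not stop, so $f_k>f_\infty$. For $x_k\in B$, (11) gives
$$\sqrt{f_k-f_\infty}-\sqrt{f_{k+1}-f_\infty}\ge\frac{f_k-f_{k+1}}{2\sqrt C\|g_k\|}\ge c'\|x_{k+1}-x_k\|$$
with $c'>0$. Start from an index at which $\|x_k-\hat x\|+\sqrt{f_k-f_\infty}/c'$ is less than the radius of $B$. Summation shows that the run stays in $B$ and has finite length. It therefore converges, a contradiction. □

**Theorem 10.** *Suppose that Assumptions 3 and 5 hold. For $1\le m\le n$, let $E_m$ be the set of $x_0\in S$ for which every cluster point has index $m$, and let $E=\bigcup_mE_m$.*

(a) *$E_m$ is a countable union of Lipschitz images of subsets of $R^{n-m}$. Thus it has Hausdorff dimension at most $n-m$, and $E$ has Lebesgue measure zero.*

(b) *If $x_0\in S\setminus E$ and the run converges, its limit is second-order stationary.*

(c) *If $x_0\in S\setminus E$, then (6) holds unless the run is nonconvergent and has a cluster point whose index and nullity are both at least two.*

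(d) *If $n\le3$ or $f$ is real analytic, then (6) holds for every $x_0\in S\setminus E$.*

*Proof.* (a) Let $x_0\in E_m$. On the compact set $\Omega$, the $m$ smallest eigenvalues of the Hessian are bounded above by a negative constant, and the others are nonnegative. Since $\operatorname{dist}(x_k,\Omega)\to0$ and $g_k\to0$, we have $x_0\in E(m,1/j,K)$ for some integers $j\ge10$ and $K\ge0$. It therefore suffices to treat a nonempty subset $A$ of one $E(m,\lambda,K)$ with diameter at most $2^{-M}\eta$.

The image $A_M$ of $A$ under $x_0\mapsto x_M$ has diameter at most $\eta$. Let $\bar H$ be the Hessian at one of its points. By Lemma 8, each difference $z$ of two points of $A_M$ satisfies
$$z^T\bar Hz\ge-(\lambda/800+\omega)\|z\|^2\ge-\tfrac\lambda2\|z\|^2.$$
Write $z=z^-+z^+$, where $z^-$ lies in the spectral subspace of the $m$ smallest eigenvalues of $\bar H$ and $z^+$ in its orthogonal complement. Since $z^T\bar Hz\le-\lambda\|z^-\|^2+L\|z^+\|^2$, we get
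$$\|z^-\|^2\le(1+2L/\lambda)\|z^+\|^2.$$
So $A_M$ is a Lipschitz graph over a subset of an $(n-m)$-dimensional subspace. By Lemma 7, $A$ is a Lipschitz image of $A_M$.

(b) A limit of index $m\ge1$ would put $x_0$ in $E_m$.

(c) If (6) fails, every cluster point has positive index. Since $x_0\notin E$, the index is not constant on $\Omega$. Hence the run does not converge and some cluster point has index at least two. Lemma 9 gives the bound on its nullity.

(d) The exception in (c) requires $n\ge4$. For analytic $f$ we use the following theorem of [11]: a bounded sequence converges if $f_k-f_{k+1}\ge\sigma\|g_k\|\|x_{k+1}-x_k\|$ for some $\sigma>0$, and $f_{k+1}=f_k$ implies $x_{k+1}=x_k$. Both conditions follow from (11), with $\sigma=5/8$. □

**Corollary 11.** *Theorem 10 also holds for $d_k=-g_k$. There is an absolute constant $t_0>0$ such that, if in addition $\beta L\le t_0$, it holds for the PRP direction and for the three-term direction of [2], namely*
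$$d_k=-g_k+\beta_kd_{k-1}\quad\text{and}\quad d_k=-g_k+\beta_kd_{k-1}-\frac{g_k^Td_{k-1}}{\|g_{k-1}\|^2}y_{k-1},$$
*each with $d_0=-g_0$.*

*Proof.* The proof of Theorem 10 uses only $r_0=0$, the conclusions of Lemma 6, and (13). For steepest descent $r_k=0$, and these follow as before.

For the other two directions, substitute $h=g_{k-1}$, $g_k=h+y$, and $d_{k-1}=-h+r$. This gives $r_k=T_hy+\Psi$, where $T_h=-P_h$ or $T_h=I-P_h$, respectively. Here $\Psi$ is a sum of at most six terms $\pm(a^Tb)c/\|h\|^2$ with $a,b,c\in\{h,y,r\}$, at most one of them being $h$.

Suppose that $\|y\|,\|r\|\le e\|h\|$ with $e\le1/6$. Then $\|\Psi\|\le Ce^2\|h\|$, where $C$ denotes an absolute constant. Compare two such triples with $\|h\|\ge\|h'\|$ as in Lemma 7, changing first $(y,r)$ and then $h$. The three estimates on $h,h'$ used there give
$$p_k\le\|y-y'\|+Ce\left(\|h-h'\|+\|y-y'\|+\|r-r'\|\right).$$
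Since $\|r-r'\|\le\|h-h'\|+\|d_{k-1}-d_{k-1}'\|$, this implies (13) for a small absolute $e$.

Take $t_0=e/4$. If $\|r_k\|\le e\|g_k\|$, the first trial is accepted as in Lemma 6, and $\|y_k\|\le\frac e2\|g_k\|$. For small $e$ we then have
$$\|r_{k+1}\|\le(e/2+Ce^2)\|g_k\|\le e\|g_{k+1}\|.$$
The required bounds follow by induction. □

## 4. Examples

Two test problems, both analyzed exactly, show that the restrictions on the step and on the dimension cannot be dropped. We use the search (7). In the first problem the failure occurs for a whole range of parameters, so excluding a null set of trial steps, as in [7], would not help.

**Example 12** (large trial steps). *Let $\delta\in(0,1)$ and $L=18\delta$. There are a coercive $f\in C^\infty(R^2)$ with $L$-Lipschitz gradient and a number $\rho_0<1$ with the following property. Whenever $\beta L\ge2$ and $\rho_0\le\rho<1$, Algorithm 1 converges to a nondegenerate strict saddle from a nonempty open set of initial points.*

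*Proof.* Let $\lambda=53L/90$ and $f(s,u)=\frac L2s^2+\psi(u)$, where $\psi$ is smooth and coercive, $|\psi''|\le L$, and $\psi(u)=-\frac\lambda2u^2$ near zero.

First consider the quadratic with Hessian $H=\operatorname{diag}(L,-\lambda)$. If $d_k^THd_k>0$, then (7) holds exactly for the positive steps up to
$$\bar\alpha_k=\frac{-g_k^Td_k}{\frac12d_k^THd_k+\delta\|d_k\|^2}.$$
When $\bar\alpha_k<\beta$, the ratio $t_k=\alpha_k/\bar\alpha_k$ lies in $(\rho,1]$.

Put $w_k=s_k/s_{k-1}$ and $V_k=(u_k,u_{k-1})^T/s_k$. By (3), $V_{k+1}=A_kV_k$, where
$$A_k=\frac1{w_{k+1}}\begin{pmatrix}1+\alpha_k\lambda(1+\theta_k)&-\alpha_k\lambda(\beta_k+\theta_k)\\1&0\end{pmatrix}.$$
By homogeneity, $\bar\alpha_k$, $w_{k+1}$, and $A_k$ are continuous functions of $(w_k,V_k,t_k)$ near $(-0.8,0,1)$.

If $V_k=0$, then $d_k=-(1+(1-w_k)^2)g_k$ and
$$\bar\alpha_kL=\frac{1.8}{1+(1-w_k)^2}<2.$$
If also $t_k=1$, then $w_{k+1}=-0.8$ for every value of $w_k$. At $(-0.8,0,1)$ we find $\alpha_k\lambda=1/4$, $\theta_k=0.64$, $\beta_k=1.44$, and
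$$A_k=-\frac54\begin{pmatrix}1.41&-0.52\\1&0\end{pmatrix}.$$
Its eigenvalues are nonreal, with modulus $\frac54\sqrt{0.52}<1$. Choose a norm $|\cdot|_*$ in which this matrix is a strict contraction.

By continuity, we can choose first $\varepsilon\in(0,0.1)$ and then $\varepsilon'>0$ so that
$$|w_k+0.8|\le\varepsilon,\qquad|V_k|_*\le\varepsilon'\tag{19}$$
implies $\bar\alpha_kL<2$ and, for $1-\varepsilon'\le t_k\le1$, also $|A_k|_*\le1$ and $|w_{k+1}+0.8|\le\varepsilon$. Thus (19) is invariant if $\rho\ge1-\varepsilon'$.

At the first step with $u_0=0$, we have $\bar\alpha_0L=1.8$ and $w_1=1-1.8t_0$. Hence (19) holds for $k=1$ if $\rho$ is close to one and $|u_0/s_0|$ is small. Then $s_k$ and $u_k$ tend to zero geometrically. If $|s_0|$ is also small, all trial points lie where $f$ equals the quadratic. □

**Example 13** (dimension four and above). *Let $n\ge4$, $0<\ell\le1/10$, and $\beta\delta\le3/4$. There are a coercive $f\in C^\infty(R^n)$ with $(\ell/\beta)$-Lipschitz gradient and a nonempty open set of initial points for which the cluster set of Algorithm 1 is a circle of strict saddles. In particular, (6) fails. The same holds for steepest descent.*

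*Proof.* By Lemma 6 and scaling, we may take $\beta=1$.

*The function.* Consider the planar spiral strip
$$p=(1+1/\tau+v)(\cos\tau,\sin\tau),\qquad\tau>10,\quad|v|<\tau^{-2}.$$
Its turns are disjoint, so $(\tau,v)$ are smooth coordinates on it. Take smooth cutoffs $\chi$ and $\chi_1$, where $\chi$ is supported in $(-1,1)$ and equals one on $[-\frac12,\frac12]$, while $\chi_1=0$ for $\tau\le11$ and $\chi_1=1$ for $\tau\ge12$. Put
$$\phi(p)=\chi(\tau^2v)\chi_1(\tau)\left(e^{-\tau}+\tfrac12e^{-\tau/4}v^2\right)$$
on the strip, and $\phi=0$ elsewhere. Each derivative is bounded by a power of $\tau$ times $e^{-\tau/4}$. Hence $\phi$ is smooth and vanishes to infinite order on the unit circle.

Choose smooth $\psi_1,\psi_2:R^2\to[0,1]$ with disjoint supports, equal to one on the discs of radius $1/2$ about $(1,0)$ and $(-1,0)$, respectively. Put $\psi_i=1$ for $i\ge3$ and $\varepsilon=e^{-4\pi}/40$. On the ball of radius three, let
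$$f(p,u)=\kappa\Big(\phi(p)+\tfrac12\sum_{i=1}^{n-2}(\psi_i(p)-\varepsilon)(u^{(i)})^2\Big).$$
Extend $f/\kappa$ smoothly so that it equals $\|x\|^2$ outside the ball of radius four. Choose $\kappa\in(0,0.01]$ with $\|\nabla^2f\|\le\ell$. Every point of the circle $\{\|p\|=1,\ u=0\}$ is stationary and has the Hessian eigenvalue $-\kappa\varepsilon$, since $\psi_1$ or $\psi_2$ vanishes there.

For large $\tau_*$, define
$$W=\{\tau\ge\tau_*,\ |v|\le e^{-3\tau/4},\ |u^{(i)}|\le e^{-2\tau}\text{ for all }i\}.$$
Start in the open set where $\tau_*<\tau<\tau_*+1$, $|v|<e^{-3\tau/4}$, and $\|u\|$ is sufficiently small. Assume that $x_0,\ldots,x_{k-1}\in W$. We show that $x_k\in W$. Below, $j<k$.

*The planar coordinates.* Put $\zeta=ve^{3\tau/4}$, and let $\mathbf t$ and $\mathbf n$ be the angular and radial unit vectors. Uniformly on $W$ as $\tau\to\infty$,
$$\nabla\tau=\mathbf t+o(1),\qquad\nabla v=\mathbf n+o(1),\qquad g=\kappa e^{-\tau}(-\mathbf t+\zeta\mathbf n+o(1)).$$
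Since $\|r_j\|\le\|g_j\|/6$ and $\sqrt2/6<1/4$, for large $\tau_*$ we have
$$\tau_{j+1}-\tau_j=\kappa e^{-\tau_j}(1+a_j),\qquad v_{j+1}-v_j=\kappa e^{-\tau_j}(-\zeta_j+b_j),$$
with $|a_j|,|b_j|\le1/4$. Therefore
$$|\zeta_{j+1}|\le\left(1-\tfrac34\kappa e^{-\tau_j/4}\right)\left(1+O(\kappa e^{-\tau_j})\right)\le1,$$
and
$$\kappa/2\le e^{\tau_{j+1}}-e^{\tau_j}\le2\kappa.\tag{20}$$

*The other coordinates.* Fix $i$, and write $u_j$ for the value of $u^{(i)}$ at $x_j$. Put $\mu_j=\psi_i(p_j)-\varepsilon$ and $G_j=\kappa\mu_ju_j$. For large $\tau_*$ we have $|\mu_j-\mu_{j-1}|\le\varepsilon/4$. We claim that
$$|u_{j+1}-u_j+G_j|\le\tfrac\kappa2(|\mu_j|+\varepsilon)|u_j|.\tag{21}$$

The left side is zero for $j=0$. For $j\ge1$, (3) gives
$$u_{j+1}-u_j+G_j=\beta_jG_j-(\beta_j+\theta_j)(G_j-G_{j-1}),$$
where $|\beta_j|\le0.14$ and $\theta_j\le1.3$ by (11). The claim at $j-1$ implies $|u_j-u_{j-1}|\le2\kappa|u_{j-1}|\le0.1|u_j|$. Hence
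$$|G_j-G_{j-1}|\le\kappa(0.1|\mu_j|+1.1\varepsilon/4)|u_j|,$$
and (21) follows. For steepest descent, (21) is trivial.

By (21), $|u_{j+1}|\le|u_j|\exp(2\kappa\varepsilon-\frac\kappa2\psi_i(p_j))$. By (20), $k\le2e^{\tau_k}/\kappa$. Thus
$$|u_k|\le|u_0|\exp\Big(4\varepsilon e^{\tau_k}-\tfrac\kappa2\sum_{j<k}\psi_i(p_j)\Big).\tag{22}$$

If $\tau_k<\tau_0+4\pi$, then $\tau_k<\tau_*+1+4\pi$. In this case (22) gives $|u_k|\le e^{-2\tau_k}$ when $|u_0|$ is small enough in terms of $\tau_*$.

Otherwise $[\tau_k-4\pi,\tau_k]$ contains an interval of length $1/2$ over which $\psi_i=1$ on the strip. By (20), for large $\tau_*$, at least $e^{\tau_k-4\pi}/(4\kappa)$ of the $\tau_j$ with $j<k$ lie in that interval. Then (22) gives
$$|u_k|\le|u_0|\exp(-\varepsilon e^{\tau_k})\le e^{-2\tau_k}.$$

So the run stays in $W$. By (20), $\tau_k\to\infty$ with increments tending to zero, and the cluster set is the whole circle. □

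## 5. Conclusions

Under the hypotheses of Qian and Cui, the gradients generated by their method are square summable. If also $f$ is $C^2$, $\beta L\le1/10$, and $\beta\delta\le3/4$, then almost no run converges to a strict saddle, or accumulates only at strict saddles of a single index. Under these conditions a second-order stationary cluster point is guaranteed for almost every initial point when $n\le3$, and this dimension bound is sharp. For analytic objectives the guarantee holds in every dimension. Some bound on the trial step is necessary, since saddle avoidance can fail when $\beta L\ge2$. We have not settled the range $1/10<\beta L<2$.
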